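\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Globalization Strategy for Variable Metric Methods\\
on Arbitrary Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trial points that a line search would reject can give a variable metric method
a guarantee that the line search cannot. We present a globalization strategy
built on such points, and prove that it makes Shor's $r$-algorithm converge
linearly on every convex function on $\RR^n$ that has a minimizer. With a
dilation coefficient $1+\Theta(1/n)$, accuracy $\eps$ is reached in
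$O(n^2\log(1/\eps))$ steps from any starting point. Only the step length rule
is new, and it needs no prior information about the function. With
Armijo--Wolfe steps, the same method can converge to a nonminimizer, whatever
the coefficient. A randomized form of the strategy covers every dilation
coefficient, sized BFGS and DFP formulas, and the model update of
\"Oztoprak and Birbil, with $O(n\log(1/\eps))$ matrix updates. We also give a
class of functions, containing all norms and convex polynomials of bounded
degree, on which a line search does suffice.

\medskip
\noindent\textbf{Keywords:} globalization strategy; $r$-algorithm;
quasi-Newton updates; nonsmooth convex optimization
\end{abstract}

\section{Introduction.}
\label{sec:intro}

A variable metric method takes its directions from a matrix and depends on a
globalization strategy, nearly always a line search, to work from a remote
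starting point. For BFGS on smooth convex functions, this arrangement is
justified by a theorem of Powell \cite{Powell}. Such methods also perform well
without smoothness \cite{LO}, but there the line search offers no protection.
Xie \cite{Xie} has recently shown that BFGS with Armijo--Wolfe steps can
converge to a nonminimizer of a convex polyhedral function.

We consider the problem
\begin{equation}
\label{eq:prob}
\min_{x\in\RR^n}\ f(x),
\end{equation}
where $f:\RR^n\to\RR$ is convex and attains its minimum. Our starting point is
the strategy of \"Oztoprak and Birbil \cite{OB}, in which the gradient at a
rejected trial point changes the direction of the next trial step. They prove
for smooth functions that limit points are stationary, which a line search also
ensures. They note that their model resembles a quasi-Newton update, although
it is rebuilt from the identity at every trial, and leave this connection for
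later study. We ask whether rejected points can achieve something that a line
search cannot. They can, once the matrix is carried from one trial to the next.

Our main result concerns the simplest update driven by gradient differences,
that of Shor's $r$-algorithm \cite{SZ}. We give a step length rule under which
this method converges linearly on \emph{every} instance of \eqref{eq:prob}, at a
rate that depends only on $n$ (Theorem~\ref{thm:main}). The rule is
deterministic and uses no bound on the distance to a solution, no Lipschitz
constant, no optimal value and no restarts. Armijo--Wolfe steps, in contrast,
can fail for every dilation coefficient (Proposition~\ref{prop:fail}).
Theorem~\ref{thm:main} needs a coefficient close to one. By placing a random
number of trial points between two updates, we remove this restriction and also
cover sized updates of the convex Broyden class and the update of \cite{OB}
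(Theorem~\ref{thm:qn}). Finally, when $f$ is smooth along the rays through a
minimizer, Armijo--Wolfe steps are enough for the $r$-algorithm and for sized
BFGS (Theorem~\ref{thm:radial}).

The $r$-algorithm dates from 1971, but its theory has remained limited. Shor
\cite{Shor} analyzes an idealized variant on piecewise smooth functions under
additional regularity assumptions. Burke, Lewis and Overton \cite{BLO} prove
linear convergence with exact line search on quadratics in two variables. Guo
and Lewis \cite{GL} apply Shor and BFGS updates at rejected points, observe
numerically that the former can cycle, and single out the lack of a systematic
line search as a basic difficulty of the $r$-algorithm. To our knowledge, no
step length rule was known under which it converges on all convex functions.
For nonsmooth BFGS, the closest work is \cite{Xie}, which proves convergence on
norms and several other structured classes.

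We do not improve the oracle complexity of \eqref{eq:prob}. The number of steps
in Theorem~\ref{thm:main} is of the same order as for the ellipsoid method
\cite{NY}. Cutting plane methods that store a list of cuts need a factor $n$
fewer subgradients \cite{Vaidya}, even with quadratic work per step
\cite{JLSW,AllDim}. Our subject is the classical secant-based updates, for
which a guarantee of this kind was missing.

Section~\ref{sec:algo} develops the strategy and proves the three theorems.
Section~\ref{sec:imp} describes its cost in a parallel setting, and
Section~\ref{sec:conc} lists what remains open. Routine proofs are collected in
Appendix~\ref{app:proofs}.

\section{Proposed Globalization Strategy.}
\label{sec:algo}

Fix a minimizer $x_*$ and a starting point $x_0$, and set $f_*:=f(x_*)$ and
$R:=\|x_0-x_*\|$. At each point we may evaluate $f$ and one subgradient. All
methods stop if this subgradient is zero. They keep a positive definite matrix
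$B$, initially the identity, and we write $H:=B^{-1}$ and
$\|s\|_B:=(s\tr Bs)^{1/2}$. A step of length $\lambda>0$ from a point $x$ with
subgradient $g$ is described by
\[
d:=-\frac{Hg}{\|g\|_H},\qquad s:=\lambda d,\qquad x_+:=x+s,\qquad y:=g_+-g,
\]
where $g_+$ is the subgradient at $x_+$. Thus $\|d\|_B=1$ and
$g\tr d=-\|g\|_H$. All our steps will satisfy $d\tr y>0$.

The $r$-algorithm with dilation coefficient $\alpha>1$ follows each step with
the update
\begin{equation}
\label{eq:shor}
B_+=B+(\alpha^2-1)\frac{yy\tr}{\|y\|_H^2}.
\end{equation}
We also consider the \emph{sized BFGS} update
\begin{equation}
\label{eq:bfgs}
B_+=B-Bdd\tr B+\alpha^2\frac{yy\tr}{(d\tr y)^2}.
\end{equation}
To explain the name, let $\vartheta=s\tr y/(\alpha^2s\tr Bs)$, which is the
sizing factor of Oren and Luenberger \cite{OL} divided by $\alpha^2$. The usual
BFGS formula applied to $\vartheta B$ returns $\vartheta B_+$. Since
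$d\tr y\le\|y\|_H$, both updates satisfy
\begin{equation}
\label{eq:both}
\det B_+=\alpha^2\det B,\qquad
0\prec B_+\preceq B+\alpha^2\frac{yy\tr}{(d\tr y)^2}.
\end{equation}

We count updates by comparing the determinant with the trace, as in
\cite{Shor,Powell}. The proof of the next lemma is in
Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:count}
Let $B\succ0$ be obtained from the identity by $U$ updates, each of which
multiplies the determinant by at least $\alpha^2>1$ and raises the trace by at
most $Z\ge0$. Then
\[
\frac{U\log\alpha}{n}\le\log\Big(1+\frac{Z}{2\log\alpha}\Big).
\]
\end{lemma}

As long as $f(x)$ stays away from $f_*$, the increase of the trace is controlled
by $\|x-x_*\|_B$. The task of a globalization strategy is therefore to keep this
distance from growing too quickly.

\subsection{Radially Smooth Objective Function.}
\label{sec:radial}

We first examine how far a line search goes. For $0<c_1<c_2<1$, the
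Armijo--Wolfe conditions are
\begin{equation}
\label{eq:wolfe}
f(x_+)\le f(x)+c_1g\tr s,\qquad g_+\tr s\ge c_2g\tr s.
\end{equation}
We call $f$ \emph{radially smooth} at $x$, with constant $K\ge1$, if
\begin{equation}
\label{eq:radial}
f\big(x-\theta(x-x_*)\big)\le f(x)-\theta g\tr(x-x_*)+K\theta^2\big(f(x)-f_*\big)
\end{equation}
for all $\theta\in[0,1]$ and $g\in\partial f(x)$. This is the inward model
condition of Xie \cite{Xie}, with the remainder measured relative to the gap. If
$f-f_*$ is positively homogeneous of degree $\ell\ge1$ about $x_*$, we may take
$K=\ell^2$. If $f$ is a convex polynomial of degree $\ell$, we may take
$K=\ell^4$. Neither constant depends on conditioning. These two claims are
verified in Appendix~\ref{app:proofs}, along with the following version of a
secant estimate from \cite{Xie}.

\begin{lemma}
\label{lem:secant}
If \eqref{eq:radial} holds at $x$ and $x_+$, $f(x_+)\le f(x)$, and $s\tr y>0$,
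then
\[
\big(y\tr(x_+-x_*)\big)^2\le2(s\tr y)^2+8K\big(f(x)-f_*\big)s\tr y.
\]
\end{lemma}

\begin{theorem}
\label{thm:radial}
Let $G$ bound the norms of the subgradients on $\{f\le f(x_0)\}$, and let
$0<\eps\le GR/2$. Suppose that \eqref{eq:radial} holds whenever
$f_*+\eps<f(x)\le f(x_0)$. Then, for every $\alpha>1$, a run with update
\eqref{eq:shor} or \eqref{eq:bfgs} whose steps satisfy \eqref{eq:wolfe} has at
most
\[
O\big(Kn\log(GR/\eps)\big)
\]
iterates with $f>f_*+\eps$. The hidden constant depends only on $\alpha$, $c_1$
and $c_2$.
\end{theorem}

\begin{proof}
Consider a step with gaps $\Delta=f(x)-f_*$ and $\Delta_+=f(x_+)-f_*>\eps$. Put
$E=\|x-x_*\|_B^2$, $E_+=\|x_+-x_*\|_{B_+}^2$ and
$\tau=\lambda\|g\|_H/\Delta$. Convexity gives $\Delta\le\|g\|_H\sqrt E$, so
$\lambda\le\tau\sqrt E$. From \eqref{eq:wolfe},
\[
c_1\tau\le1-\frac{\Delta_+}{\Delta}\le\min\Big\{1,\log\frac{\Delta}{\Delta_+}\Big\},
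\qquad s\tr y\ge(1-c_2)\tau\Delta.
\]
Let $P=13\alpha^2K/(c_1^2(1-c_2))$. By \eqref{eq:both} and
Lemma~\ref{lem:secant},
\begin{align*}
E_+&\le(\sqrt E+\lambda)^2+\alpha^2\lambda^2\Big(2+\frac{8K\Delta}{s\tr y}\Big)
\le E\Big(1+2\tau+3\alpha^2\tau^2+\frac{8\alpha^2K\tau}{1-c_2}\Big)\\
&\le E(1+Pc_1\tau)\le E\,(\Delta/\Delta_+)^P.
\end{align*}
The initial gap is at most $GR$, so $E\le R^2(GR/\eps)^P$ at all these steps. By
\eqref{eq:both} and $d\tr y\ge(1-c_2)\|g\|_H$, each of them raises the trace by
at most
\[
\frac{4\alpha^2G^2}{(1-c_2)^2\|g\|_H^2}
\le\frac{4\alpha^2G^2E}{(1-c_2)^2\eps^2}
\le\frac{4\alpha^2}{(1-c_2)^2}\Big(\frac{GR}{\eps}\Big)^{P+2}.
\]
Lemma~\ref{lem:count} completes the proof.
\end{proof}

If $\nabla f$ is $L$-Lipschitz and the initial level set lies within distance
$\rho$ of $x_*$, the hypothesis holds with $K=\max\{1,L\rho^2/(2\eps)\}$. Hence
Theorem~\ref{thm:radial} also gives the analogue of Powell's theorem for the
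$r$-algorithm. Kinks that cut across the rays through $x_*$ are a real
obstacle, however.

\begin{proposition}
\label{prop:fail}
For every $\alpha>1$ and $0<c_1<c_2<1$, there are a coercive convex polyhedral
function on $\RR^2$ and a run of the $r$-algorithm that converges to a
nonminimizer, although all steps satisfy \eqref{eq:wolfe} and the function is
differentiable at all iterates.
\end{proposition}

\begin{proof}
Like the BFGS example of \cite{Xie}, the run is self-similar. For small
$\sigma>0$, let
\[
f(z_1,z_2)=\max\big\{\max\{|z_1|,z_2\}+\sigma^2z_2,\ -z_2-1\big\}.
\]
This function is coercive, and $f(0,-1/2)<0=f(0,0)$. In the upper half-plane it
is positively homogeneous and even in $z_1$.

Put $\beta=(\alpha^2-1)/(\alpha^2+1)\in(0,1)$, $x_0=(1,\sigma)$ and
$x_2=\sigma^2(-1,\sigma)$. The linear system
$x_0-x_2=\mu_0(1,\sigma^2)+\mu_1(\beta,1)$ has a solution with
$\mu_0=1+O(\sigma)$ and $\mu_1=\sigma+O(\sigma^2)$. Let
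\[
x_1=x_0-\mu_0(1,\sigma^2)=x_2+\mu_1(\beta,1)=\sigma(\beta,1)+O(\sigma^2).
\]
For small $\sigma$, the gradients at the three points are $g_0=(1,\sigma^2)$,
$g_1=(0,1+\sigma^2)$ and $g_2=(-1,\sigma^2)$. The first step is along $-g_0$.
After the update with $y=(-1,1)$, the vector $Hg_1$ is a positive multiple of
$(\beta,1)$, so the second step also has the required direction.

As $\sigma\to0$, the ratio of the decrease in $f$ to $-g\tr s$ tends to one in
both steps. The ratio $g_+\tr s/g\tr s$ tends to $0$ in the first step and to
$-\beta$ in the second. Thus \eqref{eq:wolfe} holds for small $\sigma$. The
second gradient difference $(-1,-1)$ is orthogonal to the first, so
$B=\alpha^2I$ at $x_2$. Since \eqref{eq:shor} commutes with scaling of $B$, the
two steps can be repeated from $x_2$, reflected and shrunk by $\sigma^2$. The
resulting iterates converge to the origin.
\end{proof}

\subsection{General Convex Objective Function.}
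\label{sec:general}

In the example, the steps become so short that they cannot compensate for the
dilations. We therefore impose a floor $h$ on the step length and continue from
the new trial point even when it violates the Armijo condition. The
\emph{ray search with floor $h$} tries $\lambda=h,\frac98h,(\frac98)^2h,\dots$
and stops as soon as
\begin{equation}
\label{eq:stop}
g_+\tr d\ge\tfrac34\,g\tr d.
\end{equation}
Implementations of the $r$-algorithm also step forward along the ray, but they
wait for the slope to change sign \cite{Shor}. Stopping earlier is what keeps a
long step from moving us away from $x_*$.

We store $H$ in factored form, $H=TT\tr$, and define
\[
u:=\frac{T\tr g}{\|g\|_H},\qquad v:=T^{-1}(x-x_*),\qquad
a:=u\tr v=\frac{g\tr(x-x_*)}{\|g\|_H}.
\]
Then $\|u\|=1$, $d=-Tu$ and $0\le a\le\|v\|=\|x-x_*\|_B$. When $B$ is updated,
the factor becomes
\begin{equation}
\label{eq:factor}
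T_+=TD^{-1},\qquad D:=(T\tr B_+T)^{1/2}.
\end{equation}
For \eqref{eq:shor}, this is $D=I+(\alpha-1)\xi\xi\tr$ with
$\xi=T\tr y/\|y\|_H$.

\begin{lemma}
\label{lem:ray}
The ray search with floor $h$ terminates with $d\tr y\ge\|g\|_H/4$ and
$h\le\lambda\le\max\{h,3a/2\}$. Every $\lambda$ in this interval satisfies
\[
\|v-\lambda u\|^2\le\|v\|^2+h^2-\tfrac12ha
\qquad\mbox{and}\qquad|a-\lambda|\le a+h.
\]
\end{lemma}

\begin{proof}
If a trial length $\lambda'$ violates \eqref{eq:stop}, convexity gives
\[
a\|g\|_H\ge f(x)-f_*\ge f(x)-f(x+\lambda'd)\ge\tfrac34\lambda'\|g\|_H.
\]
So $\lambda'\le4a/3$. Hence the search terminates, and either $\lambda=h$ or
$\lambda\le3a/2$. The bound on $d\tr y$ restates \eqref{eq:stop}. Every
$\lambda$ in the interval satisfies $|a-\lambda|\le\max\{a,h\}$ and
$\lambda^2\le h^2+\frac32\lambda a$. The latter inequality, with
$\lambda\ge h$, gives the bound on
$\|v-\lambda u\|^2=\|v\|^2-2\lambda a+\lambda^2$.
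\end{proof}

It remains to choose the floor without knowing $R$.
Algorithm~\ref{alg:outline} keeps it fixed during an outer iteration and then
doubles it. An outer iteration normally has $m^2$ inner iterations. It ends
early, and is then called \emph{short}, if the steps add up to a long vector.
Summing transformed steps to control a step size is an idea from evolution
strategies \cite{HO}.

\begin{algorithm}[ht]
\caption{Outline}
\label{alg:outline}
\KwIn{$x_0$; integer $m\ge1$; $\alpha>1$}
$x=x_0$; $T=I$\;
\For{$k=0,1,2,\dots$}{
  $b=2^k$; $h=b/(3m)$; $p=0$; $t=0$\;
  \While{$t<m^2$ {\rm and} $\|p\|<20b$}{
    Find $x_+$ by the ray search with floor $h$, and $B_+$ by
    \eqref{eq:shor}\label{line:inner}\;
    $p=p+T^{-1}(x_+-x)$\;
    Update $T$ by \eqref{eq:factor}; $x=x_+$; $t=t+1$\;
  }
  Let $x_{k+1}$ be a point of least value among all points evaluated so far\;
}
\end{algorithm}

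The trial points of Algorithm~\ref{alg:outline} form a single run of the
$r$-algorithm. Every direction is along $-Hg$, and every step is followed by
the dilation \eqref{eq:shor} with the same coefficient.

Consider outer iteration $k$, with inner iterations $t=0,\dots,N-1$. Let $v_t$
and $p_t$ be the values of $v$ and $p$ after $t$ of them. Let
$w_t:=v_t+p_{t+1}-p_t$ be the value of $v$ after the step but before the update
of $T$, so that $v_{t+1}=Dw_t$. We set
\[
e_t:=v_{t+1}-w_t,\qquad V:=\sum_{t<N}\|e_t\|,\qquad
Y_k:=\frac{\|v_0\|+b+V}{b}.
\]
Thus $V$ measures the total displacement caused by the updates. Part (ii) of
the next lemma plays the role of the margin bound in rescaled perceptron
methods \cite{DV}. It holds however large $\|v_0\|$ is compared with $h$.

\begin{lemma}
\label{lem:outer}
Suppose that there are numbers $S_t\ge0$ with
\begin{equation}
\label{eq:pay}
\|w_t\|^2+\tfrac12hS_t\le\|v_t\|^2+9h^2,\qquad t=0,\dots,N-1.
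\end{equation}
Then (i) $\|v_t\|\le bY_k$ for all $t\le N$;
(ii) $\sum_{t\le N-2}S_t\le480\,mbY_k$; and
(iii) $Y_k\ge10$ if the outer iteration is short.
\end{lemma}

\begin{proof}
By \eqref{eq:pay}, $\|v_{t+1}\|\le(\|v_t\|^2+9h^2)^{1/2}+\|e_t\|$. Induction
gives $\|v_t\|\le(\|v_0\|^2+9th^2)^{1/2}+\sum_{i<t}\|e_i\|$. Since
$9th^2\le b^2$, this proves (i).

For (ii), substitute $v_t=v_0+p_t+\sum_{i<t}e_i$ into
\[
\|v_t\|^2-\|w_t\|^2=-2(p_{t+1}-p_t)\tr v_t-\|p_{t+1}-p_t\|^2
\]
and sum over $t<j:=N-1$. This gives
\[
\sum_{t<j}\big(\|v_t\|^2-\|w_t\|^2\big)
=-2p_j\tr v_0-\|p_j\|^2-2\sum_{i<j}(p_j-p_{i+1})\tr e_i
\le40b\|v_0\|+80bV,
\]
because $\|p_i\|<20b$ for all $i\le j$. Hence \eqref{eq:pay} yields
\[
\tfrac12h\sum_{t<j}S_t\le b^2+40b\|v_0\|+80bV\le80b^2Y_k,
\]
and $b=3mh$ gives (ii).

In a short outer iteration, $20b\le\|p_N\|\le\|v_0\|+\|v_N\|+V\le2bY_k$. This
proves (iii).
\end{proof}

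We need one more observation. If $f(x)$ exceeds every value of $f$ on the ball
of radius $r$ about $x_*$, then $g\tr(x_*+rg/\|g\|-x)<0$. Therefore
\begin{equation}
\label{eq:ball}
\|g\|\le\|g\|_H\,\|x-x_*\|_B/r.
\end{equation}

\begin{theorem}
\label{thm:main}
Let $f:\RR^n\to\RR$ be convex with a minimizer $x_*$, and let $G$ be a
Lipschitz constant of $f$ on the unit ball about $x_*$. Run
Algorithm~\ref{alg:outline} from any $x_0$ with
\[
m\ge130000\,n\qquad\mbox{and}\qquad\alpha=1+\frac1{25000\,m}.
\]
Unless it stops earlier at a minimizer,
\[
f(x_k)-f_*\le G(2R+10)\,e^{-k/50}\qquad\mbox{for all }k\ge50\log(2R+10).
\]
Each ray search uses $O(\log(m(R+2)))$ subgradients. In particular, for
$m=130000\,n$ and $\eps\le G$, accuracy $\eps$ is reached within
$O\big(n^2\log(G(R+2)/\eps)\big)$ steps of the $r$-algorithm. The hidden
constants are absolute.
\end{theorem}

\begin{proof}
\emph{Effect of the dilations.} Fix an outer iteration. Let $a_t$ be the value
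of $a$ after $t$ inner iterations, and put $S_t=a_t+h$ for $t\le N$. By
Lemma~\ref{lem:ray}, \eqref{eq:pay} holds. The same lemma gives
\begin{equation}
\label{eq:norms}
\|g\|_H\le4\|y\|_H,\qquad\|g_+\|_{H_+}\le\|g_+\|_H\le5\|y\|_H,
\end{equation}
where $H_+=B_+^{-1}\preceq H$. Since
\[
\xi\tr w_t=\frac{y\tr(x_+-x_*)}{\|y\|_H}
=\frac{\|g_+\|_{H_+}a_{t+1}-\|g\|_H(a_t-\lambda)}{\|y\|_H},
\]
we obtain $\|e_t\|=(\alpha-1)|\xi\tr w_t|\le5(\alpha-1)(S_t+S_{t+1})$. By
Lemma~\ref{lem:outer}(i), $S_{N-1}+S_N\le4bY_k$. Part (ii) then gives
\[
V\le10(\alpha-1)\cdot484\,mbY_k\le\tfrac15bY_k.
\]
Set $Y_{-1}=2R$. Since $b$ doubles between outer iterations, part (i) gives
$\|v_0\|/b\le Y_{k-1}/2$. The definition of $Y_k$ now implies
\begin{equation}
\label{eq:rec}
Y_k\le\tfrac58Y_{k-1}+\tfrac54.
\end{equation}
In particular, $Y_k\le2R+4$. So $\lambda/h\le\frac92m(2R+4)$ in every ray
search, which gives the stated number of subgradients.

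\emph{Short outer iterations.} Let $A_k$ count the short ones among the first
$k$, and define
\[
W_k:=(4/5)^k(3/2)^{A_k}(Y_{k-1}+10).
\]
By Lemma~\ref{lem:outer}(iii),
\begin{equation}
\label{eq:short}
(3/2)^{A_{k+1}-A_k}(Y_k+10)\le2Y_k+10.
\end{equation}
By \eqref{eq:rec}, the right side is at most $\frac54(Y_{k-1}+10)$. Hence
$W_{k+1}\le W_k$, and all $W_k$ are bounded by $\Omega:=W_0=2R+10$. It follows
that
\begin{equation}
\label{eq:good}
k-A_k\ge0.44k-2.5\log\Omega,\qquad
\max_{j<k}2^jY_j\le\bar R_k:=(5/2)^k\Omega.
\end{equation}

\emph{Counting the updates.} Let $r=\Omega e^{-k/50}\le1$, and suppose that
$f(x_k)>f_*+Gr$. Then \eqref{eq:ball} applies at all trial points of the first
$k$ outer iterations. We use it with $B$ at $x$ and with $B_+$ at $x_+$.
Together with Lemma~\ref{lem:outer}(i) and \eqref{eq:norms}, it gives
$\|y\|\le9\|y\|_H\bar R_k/r$. So each update raises the trace by at most
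$81(\alpha^2-1)\bar R_k^2/r^2$.

There are at least $m^2(k-A_k)$ updates, and $m^2\log\alpha\ge5n$. Moreover,
$(\alpha^2-1)/(2\log\alpha)\le\alpha^2\le1.1$. Lemma~\ref{lem:count} and
\eqref{eq:good} therefore yield
\[
2.2k-12.5\log\Omega\le2\log(10\bar R_k/r)\le1.84k+2\log(10\Omega/r).
\]
As $\Omega\ge10$ and $r\le1$, this implies
$0.36k\le16.5\log(\Omega/r)=0.33k$, a contradiction.
\end{proof}

\subsection{Relationship with Quasi-Newton Updates.}
\label{sec:quasi}

A quasi-Newton update need not be a small change of $B$, so the proof above
does not apply to it directly. We handle this by making the updates rare rather
than small.

Call a step \emph{balanced} if it satisfies \eqref{eq:stop} and
$\|g_+\|_H\le2\|g\|_H$. Write $\bar g=g/\|g\|_H$ and
$\bar g_+=g_+/\|g_+\|_H$. An update formula is \emph{admissible}, with constants
$\alpha>1$ and $\Gamma\ge1$, if on every balanced step it gives $B_+\succ0$,
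$\det B_+\ge\alpha^2\det B$ and
\begin{equation}
\label{eq:adm}
B_+=B+\gamma_1\bar g\bar g\tr+\gamma_2(\bar g\bar g_+\tr+\bar g_+\bar g\tr)
+\gamma_3\bar g_+\bar g_+\tr,\qquad|\gamma_i|\le\Gamma.
\end{equation}

With $\bar y=y/d\tr y$, the convex Broyden class, sized as in \eqref{eq:bfgs},
is
\begin{equation}
\label{eq:broyden}
B_+=B-Bdd\tr B+\alpha^2\bar y\bar y\tr+\phi(\bar y-Bd)(\bar y-Bd)\tr,
\qquad\phi\in[0,1].
\end{equation}
It contains BFGS ($\phi=0$) and DFP ($\phi=1$), and $\vartheta B_+$ satisfies
the secant equation exactly. The model Hessian of \cite{OB}, written in the
metric $B$ and normalized, is
\begin{equation}
\label{eq:ob}
B_+=B+\frac{Bdy\tr+yd\tr B}{\|y\|_H-d\tr y+\|g\|_H/\eta},
\end{equation}
where $\eta$ is the step reduction parameter of that paper. The following lemma
is proved in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:adm}
For every $\alpha>1$, formulas \eqref{eq:shor} and \eqref{eq:broyden} are
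admissible with $\Gamma=129\alpha^2$. For $0<\eta<1/8$, formula \eqref{eq:ob} is
admissible with $\Gamma=1$ and $\alpha^2=1+\eta(1-8\eta)/(2+6\eta)$.
\end{lemma}

Algorithm~\ref{alg:inner} replaces line~\ref{line:inner} of
Algorithm~\ref{alg:outline}. It changes direction until it finds a balanced
step. It then moves against both subgradients of that step, and updates the
matrix with a small probability.

\begin{algorithm}[ht]
\caption{Inner Iteration for an Admissible Update}
\label{alg:inner}
\KwIn{trial point $x$; matrix $B$; floor $h$; probability $\pi$}
$z=x$\;
\For{$j=1,2,\dots$}{
  Search the ray from $z$ with floor $h/j$, obtaining
  $g,d,\lambda,z_+,g_+$\;
  \lIf{$\|g_+\|_H\le2\|g\|_H$}{\textbf{break}}
  $z=z_+$\;
}
$x_+=z+\max\{\lambda,h\}\,d-hH\bar g_+$\;
With probability $\pi$, independently of the past, compute $B_+$ from the step
$z\to z_+$; otherwise set $B_+=B$\;
\end{algorithm}

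\begin{theorem}
\label{thm:qn}
Let $f$ and $G$ be as in Theorem~\ref{thm:main}. Run
Algorithm~\ref{alg:outline} with the inner iteration of
Algorithm~\ref{alg:inner}, an admissible update, and
\[
m=\Big\lceil\frac{50000\,\Gamma n}{\log\alpha}\Big\rceil,\qquad
\pi=\frac1{5000\,\Gamma m}.
\]
For $\eps\in(0,G]$ and $\delta\in(0,1)$, let
$\Lambda=\log\big((4R+20)G/(\delta\eps)\big)$. With probability at least
$1-\delta$, a point with $f\le f_*+\eps$ is found within $O(n\Lambda)$ matrix
updates and $O(n^2\Lambda)$ inner iterations. If $f$ is $G$-Lipschitz on all of
$\RR^n$, this takes $O(n^3(\Lambda+\log n)^3)$ subgradients. The hidden
constants depend only on $\alpha$ and $\Gamma$.
\end{theorem}

\begin{proof}
\emph{One inner iteration.} By Lemma~\ref{lem:ray} and $\sum_jj^{-2}<2$, the
squared $B$-distance from $x_*$ to each of the points $z$ and $z_+$ is at most
$\|v_t\|^2+2h^2$. The subgradients are bounded on this set, and each unbalanced
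step doubles $\|g\|_H$. So the loop terminates.

Let $v$, $u$ and $a$ refer to the final point $z$. Put
\[
u_+=T\tr\bar g_+,\qquad a_+=u_+\tr(v-\lambda u)\ge0,\qquad
\mu=\max\{\lambda,h\}.
\]
Then $w_t=v-\mu u-hu_+$, where $0\le\mu-\lambda\le h$ and
$h\le\mu\le\max\{h,3a/2\}$. Lemma~\ref{lem:ray} gives
\[
\|w_t\|^2\le\|v-\mu u\|^2-2h(a_+-h)+h^2
\le\|v_t\|^2+6h^2-\tfrac12h(a+a_+),
\]
as well as $|u\tr w_t|\le a+2h$. Also $|u_+\tr w_t|\le a_++2h$. Hence
\eqref{eq:pay} holds with
\[
S_t=|u\tr w_t|+|u_+\tr w_t|.
\]
If $B$ is not updated, then $e_t=0$. If it is, then
$e_t=(D+I)^{-1}(D^2-I)w_t$, and \eqref{eq:adm} gives
$\|e_t\|\le\|(D^2-I)w_t\|\le2\Gamma S_t$.

\emph{One outer iteration.} Let $\EE_k$ denote expectation given the history
before outer iteration $k$. Given this history, $Y_k$ is bounded, because
$\|v_{t+1}\|\le(1+4\Gamma)(\|v_t\|+3h)$. The value of $S_t$, and whether inner
iteration $t$ takes place, are both determined before its random choice. We
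also have $S_{N-1}\le2\|w_{N-1}\|\le4bY_k$. Lemma~\ref{lem:outer}(ii) therefore
gives
\[
\EE_kV\le2\Gamma\pi\,\EE_k\sum_{t<N}S_t
\le968\,\Gamma\pi mb\,\EE_kY_k\le\tfrac15b\,\EE_kY_k.
\]
So \eqref{eq:rec} holds with $\EE_kY_k$ on the left. By \eqref{eq:short}, $W_k$
is a nonnegative supermartingale. If a zero subgradient is met, we truncate the
current outer iteration before that inner iteration, do not count it as short,
and freeze $W_k$ afterwards. The estimates are unaffected.

\emph{Counting.} Ville's inequality states that a nonnegative supermartingale
ever exceeds $c$ times its initial value with probability at most $1/c$. Thus,
except with probability $\delta/2$, \eqref{eq:good} holds for all $k$ with
$\Omega=(4R+20)/\delta$. If $U_i$ is the number of updates in the first $i$
inner iterations of the run, then $\exp(\pi i/2-U_i)$ is also a
supermartingale. Except with probability $\delta/2$, we therefore have
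$U_i\ge\pi i/2-\log(2/\delta)$ for all $i$. Assume both events.

Let $r=\eps/G$, and suppose that the first $k$ outer iterations find no point
with $f\le f_*+\eps$. All points $z$ and $z_+$ in them are within $B$-distance
$2\bar R_k$ of $x_*$. By \eqref{eq:ball} and \eqref{eq:adm}, each update raises
the trace by at most $Z=16\Gamma\bar R_k^2/r^2$. Since
$\frac12\pi m^2\log\alpha\ge5n$, Lemma~\ref{lem:count} yields
\[
2.2k-12.5\log\Omega-\log\alpha\,\log(2/\delta)\le1.84k+O(\Lambda).
\]
Hence $k=O(\Lambda)$, and the desired point is found within $O(n^2\Lambda)$
inner iterations. For the outer iteration in which this happens we still have
$\log Z=O(\Lambda)$. Lemma~\ref{lem:count} then bounds the number of preceding
updates by $O(n\Lambda)$.

Finally, let $f$ be $G$-Lipschitz everywhere. Until the desired point is found,
$\det B\ge1$ and $\log\operatorname{trace}B=O(\Lambda+\log n)$. So
$\log\|T\|=O(n(\Lambda+\log n))$. During this time every ray search starts with
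\[
\eps\,e^{-O(\Lambda)}\le\|g\|_H\le G\|T\|.
\]
An inner iteration thus contains $O(n(\Lambda+\log n))$ ray searches. By
Lemma~\ref{lem:ray}, each uses $O(\Lambda+\log n)$ subgradients.
\end{proof}

\section{Parallel Implementation.}
\label{sec:imp}

The strategy stores the factor $T$ and a fixed number of vectors. The inverse
of $T$ is never formed, since $T^{-1}(x_+-x)$ is a known combination of the unit
vectors $u$ and $u_+$. The matrix $D$ differs from the identity on a subspace of
dimension at most two. So a ray search with its update needs a constant number
of matrix--vector products and one correction of rank at most two.

If the rows of $T$ are divided among $q\le n$ processors, each performs
$O(n^2/q)$ operations per ray search, apart from the reductions that form
$T\tr g$. The trial lengths on a ray are known in advance, and their
subgradients can be evaluated concurrently. Our results assume exact
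arithmetic, and we report no numerical experiments.

\section{Conclusion and Future Research.}
\label{sec:conc}

We have shown that the choice of globalization strategy decides whether a
classical variable metric method works on all convex functions. With the same
directions and the same update, the $r$-algorithm can stall under Armijo--Wolfe
steps, yet it has polynomial complexity when it continues from rejected trial
points. The same mechanism applies to sized quasi-Newton updates and to the
model of \"Oztoprak and Birbil.

Our constants were chosen for short proofs and are far from practical. With the
coefficients used in practice, such as $\alpha=2$, we need either radial
smoothness or several trial points per update. We do not know whether a simple
step length rule suffices for these coefficients, or whether the sizing can be
removed from the BFGS results. It also remains open whether the $r$-algorithm
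can beat the order $n^2\log(1/\eps)$ on all convex functions, as it does for
bounded $K$ in Theorem~\ref{thm:radial}.

\appendix

\section{Omitted Proofs.}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Assume $U>0$, and put $\kappa=U\log\alpha/n$. The arithmetic--geometric mean
inequality for the eigenvalues of $B$ gives $e^{2\kappa}\le1+UZ/n$. Hence
\[
2\kappa e^{\kappa}\le e^{2\kappa}-1\le\kappa Z/\log\alpha,
\]
and so $e^\kappa\le Z/(2\log\alpha)$.
\end{proof}

\begin{proof}[Constants in \eqref{eq:radial}]
Let $\Delta=f(x)-f_*$ and $\varphi(\theta)=f(x-\theta(x-x_*))-f_*$. In both
cases $\varphi$ is differentiable at zero, so $\varphi'(0)=-g\tr(x-x_*)$ for
every $g\in\partial f(x)$.

In the homogeneous case, $\varphi(\theta)=(1-\theta)^\ell\Delta$. The inequality
$(1-\theta)^\ell\le1-\ell\theta+\ell^2\theta^2$ follows from Taylor's formula if
$\ell\ge2$, and from $(1-\theta)^{\ell-1}\le1-(\ell-1)\theta$ if $\ell\le2$.

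In the polynomial case, $0\le\varphi\le\Delta$ on $[0,1]$. Markov's inequality
states that $\max|\psi'|\le2\ell^2\max|\psi|$ on $[0,1]$ for polynomials $\psi$
of degree at most $\ell$. Applying it to $\varphi-\Delta/2$ and then to
$\varphi'$ gives $|\varphi''|\le2\ell^4\Delta$. Taylor's formula gives
\eqref{eq:radial}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:secant}]
Let $\Delta=f(x)-f_*$ and $\theta\in(0,1]$. Convexity gives
\[
f\big(x-\theta(x-x_*)\big)\ge f(x_+)-g_+\tr s-\theta g_+\tr(x-x_*)
\]
and $f(x)-f(x_+)\le-g\tr s$. Combining these with \eqref{eq:radial}, we obtain
\[
-\theta y\tr(x-x_*)\le s\tr y+K\theta^2\Delta.
\]
Exchanging $x$ and $x_+$ gives
$\theta y\tr(x_+-x_*)\le s\tr y+K\theta^2\Delta$. Since
$y\tr(x_+-x_*)\ge y\tr(x-x_*)$,
\[
|y\tr(x_+-x_*)|\le\inf_{0<\theta\le1}\Big(\frac{s\tr y}\theta+K\theta\Delta\Big)
\le s\tr y+2\sqrt{K\Delta\,s\tr y}.
\]
Squaring proves the claim.
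\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
After a linear change of variables and a scaling of the subgradients, we may
assume that $B=I$ and $\|g\|=1$. Then $d=-\bar g$, $d\tr y\ge1/4$ and
$\|g_+\|\le2$.

Each of $\bar y$, $\bar y-d$ and $y/\|y\|$ is a combination of $\bar g$ and
$\bar g_+$ with coefficients of modulus at most $8$. This gives \eqref{eq:adm}
for \eqref{eq:shor} and \eqref{eq:broyden}, with
$|\gamma_i|\le65+64\alpha^2$. The remaining properties of \eqref{eq:shor} are in
\eqref{eq:both}. For \eqref{eq:broyden}, the vector $\omega=\bar y-d$ is
orthogonal to $d$. We have $d\tr B_+d=\alpha^2$, and the Schur complement of
this entry is $I+\phi\omega\omega\tr$ on $d^\perp$. So $B_+\succ0$ and
$\det B_+\ge\alpha^2$.

Formula \eqref{eq:ob} reads $B_+=I+\zeta(dy\tr+yd\tr)$, where
$\eta/(1+3\eta)\le\zeta\le\eta$. Thus \eqref{eq:adm} holds with
$|\gamma_i|\le2\eta$. Every eigenvalue of $B_+$ is at least
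$1+\zeta(d\tr y-\|y\|)>0$. The component of $y$ orthogonal to $d$ is also that
of $g_+$, so its norm is at most $2$. Therefore
\[
\det B_+=1+2\zeta d\tr y-\zeta^2\big(\|y\|^2-(d\tr y)^2\big)
\ge1+\zeta\Big(\frac12-4\zeta\Big)\ge1+\frac{\eta(1-8\eta)}{2+6\eta}.
\qedhere
\]
\end{proof}

\end{document}
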